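# Horizon-Free Guarantees for Robust Multi-Stage Optimization under Log-Concave Uncertainty

Claude

*Autonomous unpublished manuscript*

Wasserstein ambiguity sets ignore the order in which information arrives, yet they yield asymptotic guarantees in multi-stage optimization. Those guarantees say little until the amount of data is exponential in the number of stages. In this paper, we prove guarantees whose relative accuracy does not deteriorate with the horizon. We assume that the $d$ uncertain parameters have a log-concave joint density, with no other restriction on their dependence across stages. We also assume that the problem has $L$-Lipschitz recourse, with distances measured in the norm defined by the covariance matrix. Integer decisions are allowed, provided that decision rules may be randomized. We show that protecting against every distribution within 2-Wasserstein distance $\epsilon\sqrt d$ raises the optimal cost by at most $\epsilon^{1/6}L\sqrt d$, up to a factor logarithmic in $1/\epsilon$. For strongly log-concave distributions the exponent improves to $1/3$, which we prove is optimal. It follows that $d^{\mathrm{poly}(1/\delta)}$ sample paths suffice to find a decision rule within $\delta L\sqrt d$ of optimal, and we show that $d^{\Omega(\delta^{-1/3})}$ are necessary for large $d$. These results bound the amount of data, not the running time.

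*Key words:* multi-stage stochastic programming; distributionally robust optimization; sample complexity; nested distance; log-concave distributions.

## 1. Introduction

In multi-stage optimization, decisions alternate with observations of a stochastic process, and the process is often known only through historical sample paths. Optimizing against the empirical distribution does not work, since the first observation typically identifies the path and so reveals the future. More generally, two processes can be arbitrarily close in Wasserstein distance and still have very different optimal costs. For this reason, stability theory for multi-stage problems is built on the stronger nested distance (Pflug and Pichler 2012), which has also been used to define ambiguity sets (Gao et al. 2024).

Bertsimas, Shtern and Sturt (2023) showed that the ordinary Wasserstein distance can nonetheless be used. Their method, sample robust optimization, evaluates a decision rule by its worst case in a ball around each sample path. They proved asymptotic bounds on its optimal cost without modeling the dependence across stages. However, the radius in their analysis is of order $N^{-1/(d+1)}$, where $N$ is the number of paths and $d$ is the total number of uncertain parameters. Halving this radius requires $2^{d+1}$ times as much data. Their work thus raises two questions. How much does robustness cost over a long horizon, given that the adversary can use the future to perturb the past? And can near-optimal decision rules be learned from polynomially many paths without a model of the dependence?

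Subsequent work does not answer these questions. The adapted empirical measure converges in nested distance at the rate $N^{-1/(T+1)}$ for $T$ scalar stages with Lipschitz transition kernels (Backhoff et al. 2022). Park and Hanasusanto (2024) obtain a much better dependence on the horizon by assuming that the process is Markov. Blanchet et al. (2024) and Acciaio et al. (2025) bound the nested distance by a power of the Wasserstein distance. Their bounds require regular kernels or smooth densities, and the constants depend on the horizon.

This paper answers both questions for log-concave processes and problems with Lipschitz recourse. Log-concavity is a nonparametric shape constraint. It holds for Gaussian processes, for linear time series driven by independent uniform or exponential noise, and for any of these conditioned on convex constraints such as capacity or ramping limits. It permits discontinuous densities and nonlinear dependence on the entire history.

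Our results are as follows. Costs are measured in units of $L\sqrt d$, where $L$ is the Lipschitz constant. In lot sizing with a bounded covariance matrix, this unit is proportional to the number of stages.

- We bound the price of robustness independently of the horizon (Theorem 1). A single, possibly randomized, decision rule costs at most $\tilde O(\epsilon^{1/6})$ more than the true optimum under every distribution within Wasserstein distance $\epsilon\sqrt d$. These distributions need not be log-concave. For strongly log-concave processes the bound is $\tilde O(\epsilon^{1/3})$, and this exponent is optimal (Theorem 2).

- We show that, between log-concave processes with comparable covariance matrices, the Wasserstein distance controls the nested distance uniformly in the horizon (Theorem 3).

- We construct from $d^{\mathrm{poly}(1/\delta)}$ sample paths an ambiguity set that gives $\delta$-optimal decision rules, and valid bounds on their cost, for all problems with Lipschitz recourse at once (Theorem 4). For every method, the exponent of $d$ must grow polynomially in $1/\delta$ (Theorem 5).

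The main idea is to convert the observed path, as it arrives, into a nearby simulated path on which an optimal decision rule can safely be run. The error of this conversion is controlled by a relative entropy, which we bound using the recent solution of the thin-shell problem in convex geometry.

Section 2 describes the setting. Section 3 bounds the price of robustness, Section 4 treats the nested distance, and Section 5 gives the finite-sample guarantees. Section 6 concludes. The longer proofs are in the electronic companion.

**Notation.** The letters $C$ and $c$ denote positive universal constants whose values may change from line to line. The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, differential entropy is $h(\cdot)$, and relative entropy is $D(\cdot\|\cdot)$. We write $Z$ for a standard Gaussian vector, and $Q_s$ for the distribution of $X+\sqrt sZ$ when $X\sim Q$ is independent of $Z$. A distribution is *isotropic* if it has mean zero and identity covariance. A Borel map on $\mathbb R^d$ is *triangular* if its $i$th output depends only on its first $i$ inputs.

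## 2. Problem Setting

### 2.1. Multi-Stage Optimization

The uncertain parameters $\xi=(\xi_1,\dots,\xi_T)\in\mathbb R^d$ have joint distribution $P$. The decisions are $x=(x_1,\dots,x_{T+1})$, where the vector $x_t$ is chosen after observing $\xi_{1:t-1}=(\xi_1,\dots,\xi_{t-1})$. The cost is a Borel function $F(x,\xi)\in[0,\infty]$, with the value $+\infty$ representing infeasibility. In mixed-integer linear optimization, $F(x,\xi)=c(\xi)^\top x$ whenever $A(\xi)x\le b(\xi)$ and the integrality requirements hold.

A *decision rule* specifies each $x_t$ as a Borel function of $\xi_{1:t-1}$ and of a random seed that is independent of $\xi$. We write
$$J(x,Q)=\mathbb E_Q[F(x(\xi),\xi)],\qquad J^*=\inf_x J(x,P),$$
where the expectation includes the seed. Randomization does not change $J^*$. It is also unnecessary in the robust problems below when $F(\cdot,\xi)$ is closed and convex and the decisions are bounded, since one can then average over the seed.

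### 2.2. Assumptions

**Assumption 1.** *The distribution $P$ has a log-concave density on $\mathbb R^d$.*

Let $\Sigma$ be the covariance matrix of $P$, and let $\|v\|=|\Sigma^{-1/2}v|$. Unless stated otherwise, the $p$-Wasserstein distance $W_p$ uses this norm. We call $P$ *$\kappa$-strongly log-concave* if its density remains log-concave after multiplication by $\exp(\kappa\|\xi\|^2/2)$. One always has $\kappa\le1$, and Gaussian distributions have $\kappa=1$.

**Assumption 2 (Lipschitz recourse).** *The cost $J^*$ is finite. There are a constant $L>0$ and a Borel map $R(x,\zeta,\xi)$, whose stage-$t$ component depends only on $(x_{1:t},\zeta_{1:t-1},\xi_{1:t-1})$, such that*
$$F(R(x,\zeta,\xi),\xi)\le F(x,\zeta)+L\|\xi-\zeta\|\qquad\text{for all } x \text{ and all } \zeta,\xi\in\mathbb R^d .$$

In words, decisions made for one path can be repaired on the fly to suit another. If the constraints do not involve $\xi$ and the cost is $L$-Lipschitz in $\xi$, one can take $R(x,\zeta,\xi)=x$. The assumption excludes problems in which an unforeseen realization causes irreparable infeasibility.

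**Example 1.** Consider lot sizing with scalar demands, binary setups, and arbitrary constraints on production $q_t$ and inventory $I_t$. The balance equations are
$$I_{t+1}=I_t+q_t+e_t^+-e_t^--\xi_t ,$$
where emergency purchases $e_t^+\ge0$ and disposals $e_t^-\ge0$ are chosen after observing $\xi_t$ and cost $\pi$ per unit. The repair map absorbs $\xi_t-\zeta_t$ into $e_t^\pm$ and changes nothing else. If $\sigma^2$ is the largest eigenvalue of $\Sigma$, then $L=\pi\sigma\sqrt T$ and $L\sqrt d=\pi\sigma T$. An error of $\delta L\sqrt d$ is therefore an error of $\delta\pi\sigma$ per stage. For stationary demand with a bounded spectral density, $\sigma$ is bounded independently of $T$. □

In general, $L\sqrt d$ is the scale on which uncertainty affects the cost. Indeed, planning for the mean path and then repairing comes within $2L\sqrt d$ of $J^*$. Our goal is to reduce this gap by an arbitrary factor, uniformly in $d$.

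### 2.3. The Robust Problem

Given an ambiguity set $\mathcal A$ of distributions on $\mathbb R^d$, we consider
$$J_{\mathcal A}=\inf_x\ \sup_{Q\in\mathcal A}J(x,Q). \tag{1}$$
Sample robust optimization is the case in which $\mathcal A$ is an $\infty$-Wasserstein ball around the empirical distribution.

Without Assumption 1, even a tiny ball can be expensive. Let $\xi_1$ be uniform on $[0,1]$, let $\xi_2$ be its $k$th binary digit, and let the cost be $|x_2-\xi_2|$. Then $J^*=0$. Rounding $\xi_1$ down to $k-1$ digits moves it by at most $2^{1-k}$ and raises the cost of every decision rule to at least $1/2$.

## 3. The Price of Robustness

In this section, we show that log-concavity rules out such behavior, uniformly in the horizon. Section 3.1 states the result, Sections 3.2 and 3.3 develop the tools, and Section 3.4 gives the proof.

### 3.1. Main Result

For $\epsilon\in(0,1]$, define
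$$\omega(\epsilon)=\epsilon^{1/6}\,\bigl(\log(e/\epsilon)\bigr)^{1/8}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\epsilon\in(0,1]$. Let $\mathcal A$ be any ambiguity set that contains $P$ and satisfies $W_2(Q,P)\le\epsilon\sqrt d$ for all $Q\in\mathcal A$. Then*
$$J^*\le J_{\mathcal A}\le J^*+C\,\omega(\epsilon)\,L\sqrt d .$$
*If $P$ is $\kappa$-strongly log-concave, then $\omega(\epsilon)$ can be replaced by $\kappa^{-1/2}\omega(\epsilon)^2$.*

The theorem covers any Wasserstein ball of order $p\in[2,\infty]$ and radius $\epsilon\sqrt d/2$ that contains $P$. The center of the ball is arbitrary, and it may misrepresent the flow of information completely. Since $P\in\mathcal A$, the robust cost of a decision rule is an upper bound on its true cost. Hence every near-optimal rule for Problem (1) is near-optimal for $P$.

The theorem also bounds the conservatism of sample robust optimization.

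**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and let $\epsilon\in(0,1]$. There is a decision rule whose cost $f(\zeta)$ on the path $\zeta$, averaged over the seed, satisfies*
$$\mathbb E\Bigl[\frac1N\sum_{j=1}^N\ \sup_{\|\zeta-\hat\xi^j\|\le\epsilon\sqrt d}f(\zeta)\Bigr]\le J^*+C\,\omega(\epsilon)L\sqrt d$$
*for every $N$, where the sample paths $\hat\xi^j$ are drawn from $P$.*

*Proof.* By measurable selection, the left side equals the supremum of $\mathbb E_Qf$ over all $Q$ with $W_\infty(Q,P)\le\epsilon\sqrt d$. Apply Theorem 1 to this set. □

For strongly log-concave distributions, Theorem 1 is sharp up to the logarithm, even for the smaller $\infty$-Wasserstein ball.

**Theorem 2.** *For every $\epsilon\in(0,1]$, there are a dimension $d$, a $c$-strongly log-concave distribution $P$, and a problem with continuous decisions satisfying Assumption 2, such that the set $\mathcal A=\{Q:W_\infty(Q,P)\le\epsilon\sqrt d\}$ has*
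$$J_{\mathcal A}\ge J^*+c\,\epsilon^{1/3}L\sqrt d .$$

*Proof.* See Section EC.3. □

### 3.2. Non-Anticipative Transport

We call a distribution $G$ *$\tau$-regular* if it has a density $e^{-V}$, where $V$ is smooth and $\tau I\preceq\nabla^2V\preceq\beta I$ for some $0<\tau\le\beta<\infty$.

**Lemma 1.** *Let $G$ be $\tau$-regular.*

*(a) For every $Q$ with $D(Q\|G)<\infty$, the increasing triangular map $H$ that carries $G$ to $Q$ satisfies*
$$\frac\tau2\,\mathbb E_G|H(\zeta)-\zeta|^2\le D(Q\|G).$$

*(b) Let $g:\mathbb R^d\to[0,\infty]$ be Borel with $\mathbb E_Gg<\infty$, and let $\gamma>0$. There is a triangular map $S$ such that, for every $Q$,*
$$\mathbb E_Q\Bigl[g(S(Y))+\frac\tau2|S(Y)-Y|^2\Bigr]\le \mathbb E_G\,g+\gamma+D(Q\|G).$$

*Proof.* See Section EC.1. □

Part (a) is due to Talagrand (1996) for the Gaussian distribution and to Bogachev et al. (2005) in general. Backhoff et al. (2017) apply inequalities of this kind to stochastic programs. The map in part (a) depends on $Q$, so a decision maker who does not know $Q$ cannot use it.

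The point of part (b) is that one map serves all $Q$. It is a non-anticipative form of the infimum-convolution inequalities of Maurey (1991) and Bobkov and Götze (1999). For product distributions, a related online construction appears in Etesami et al. (2020).

### 3.3. A Regular Reference Distribution

Lemma 1 cannot be applied to $P$ directly. The distribution $P$ need not be regular, and members of a Wasserstein ball can have infinite relative entropy. We therefore smooth $P$ and then make it more strongly log-concave. To show that both changes are cheap, we use the following known result: for every isotropic log-concave $X$ and every symmetric matrix $M$,
$$\operatorname{Var}(X^\top MX)\le C\|M\|_F^2 . \tag{2}$$
The case $M=I$ is the thin-shell theorem of Klartag and Lehec (2025); see also Chen and Klartag (2026). The general case is due to Letwin (2026). It also follows from the dimension-free Poincaré inequality for isotropic log-concave distributions; see Balasubramanian and Kasiviswanathan (2026) and the concurrent work cited there.

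**Lemma 2.** *If $X$ is isotropic and log-concave, then for all $\tau>0$,*
$$\log\mathbb E\,e^{-\tau|X|^2/2}\le-\frac{\tau d}2+C\tau^2d .$$

**Lemma 3.** *If $X$ is isotropic and log-concave, then for all $s\in(0,2]$,*
$$h(X+\sqrt sZ)-h(X)\le Cd\sqrt{s\log(e/s)} .$$

*Proof of Lemmas 2 and 3.* See Section EC.2. □

Estimates of the type in Lemma 2 are due to Brazitikos and Milman (2026), and we include a proof for completeness. The proof of Lemma 3 adapts a Gaussian comparison argument of Eldan and Lehec (2014).

**Proposition 1.** *Let $P$ be isotropic and log-concave. Let $\epsilon\in(0,1]$, $s=\epsilon^{4/3}$, and $\omega=\omega(\epsilon)$. There is a $\tau$-regular distribution $G$, with $\tau=\omega^2$, such that*
$$D(P\|G)\le C\omega^4d\qquad\text{and}\qquad D(Q_s\|G)\le C\omega^4d\quad\text{whenever } W_2(Q,P)\le\epsilon\sqrt d .$$
*If $P$ is $\kappa$-strongly log-concave, the same holds with $\tau=\kappa/2$.*

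*Proof.* The density of $P_s$ is $e^{-V}$, where $V$ is smooth and $0\preceq\nabla^2V\preceq I/s$. Let $X\sim P$. By Jensen's inequality and Lemma 3,
$$D(P\|P_s)=\mathbb EV(X)-h(X)\le\mathbb EV(X+\sqrt sZ)-h(X)=h(P_s)-h(P)\le C\omega^4d .$$
By the joint convexity of relative entropy,
$$D(Q_s\|P_s)\le \frac{W_2(Q,P)^2}{2s}\le\omega^4d .$$
If $P$ is $\kappa$-strongly log-concave, then $\nabla^2V\succeq\frac{\kappa}{1+s\kappa}I\succeq\frac\kappa2I$, and we take $G=P_s$.

In general, we let $G$ have density proportional to $e^{-V(y)-\tau|y|^2/2}$. The covariance of $P_s$ is $(1+s)I$, so Lemma 2 gives, for any distribution $\nu$,
$$D(\nu\|G)\le D(\nu\|P_s)+\frac\tau2\bigl(\mathbb E_\nu|Y|^2-(1+s)d\bigr)+C\tau^2d .$$
The middle term is negative for $\nu=P$. For $\nu=Q_s$ it is at most $\frac32\tau\epsilon d$, because $\mathbb E_Q|\xi|^2\le(1+\epsilon)^2d$. Since $\epsilon\le\tau=\omega^2$, both claims follow. □

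### 3.4. Proof of Theorem 1

The lower bound holds because $P\in\mathcal A$. For the upper bound, we center $\xi$ and multiply it by the inverse of the Cholesky factor of $\Sigma$. This map and its inverse are triangular, so the information available at each stage is unchanged. We may therefore assume that $P$ is isotropic and $\|\cdot\|=|\cdot|$.

Take $s$, $\tau$, and $G$ from Proposition 1, and let $\Delta=C\omega(\epsilon)^4d$ be the bound stated there. Fix $\gamma>0$, and let $x^*$ be a deterministic decision rule with $J(x^*,P)\le J^*+\gamma$. Let $H$ be the map from Lemma 1(a) that carries $G$ to $P$. Define
$$\lambda=\frac{\sqrt{2\tau\Delta}}{L},\qquad g(\zeta)=\lambda\Bigl[F\bigl(x^*(H(\zeta)),H(\zeta)\bigr)+L|H(\zeta)-\zeta|\Bigr].$$
Lemma 1(a) gives
$$\lambda^{-1}\,\mathbb E_G\,g\le J^*+\gamma+L\sqrt{2\Delta/\tau}.$$

Let $S$ be the map from Lemma 1(b) for this $g$. Using $Z$ as the seed, we define a decision rule $\hat x$ by
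$$Y=\xi+\sqrt sZ,\qquad\zeta=S(Y),\qquad\chi=H(\zeta),\qquad\hat x=R\bigl(x^*(\chi),\chi,\xi\bigr).$$
This rule is non-anticipative because $S$ and $H$ are triangular, and it does not depend on $Q$. By Assumption 2 and the triangle inequality,
$$
\begin{aligned}
F(\hat x,\xi)&\le\frac{g(\zeta)}\lambda+L|\zeta-Y|+L\sqrt s\,|Z|\\
&\le\frac1\lambda\Bigl[g(\zeta)+\frac\tau2|\zeta-Y|^2\Bigr]+\frac{\lambda L^2}{2\tau}+L\sqrt s\,|Z| .
\end{aligned}
$$
If $\xi\sim Q\in\mathcal A$, then $Y\sim Q_s$ and $D(Q_s\|G)\le\Delta$. Lemma 1(b) therefore yields
$$J(\hat x,Q)\le\frac{\mathbb E_Gg+\gamma+\Delta}{\lambda}+\frac{\lambda L^2}{2\tau}+L\sqrt{sd}\le J^*+\gamma+\frac\gamma\lambda+2L\sqrt{\frac{2\Delta}\tau}+L\sqrt{sd}.$$
Let $\gamma\to0$. We have $\sqrt s\le\min\{\omega(\epsilon),\omega(\epsilon)^2\}$, so the choices $\tau=\omega(\epsilon)^2$ and $\tau=\kappa/2$ give the two bounds. □

## 4. Relationship to the Nested Distance

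A coupling of two processes is *bicausal* if, at every stage, the past of each process is conditionally independent of the other process given the other's past. The nested distance $\mathrm{ND}(P,Q)$ is the infimum of $(\mathbb E\|\xi-\zeta\|^2)^{1/2}$ over bicausal couplings of $P$ and $Q$. It is always at least $W_2(P,Q)$. The following converse has a modulus that does not depend on the horizon.

**Theorem 3.** *Suppose Assumption 1 holds. Let $Q$ be log-concave with $\operatorname{Cov}(Q)\succeq\Sigma/2$ and $W_2(Q,P)\le\epsilon\sqrt d$, where $\epsilon\in(0,1]$. Then*
$$\mathrm{ND}(P,Q)\le C\,\omega(\epsilon)\sqrt d .$$

*Proof.* As before, assume that $P$ is isotropic, and take $s$, $\tau=\omega^2$, and $G$ from Proposition 1. Since $G$ is log-concave, Jensen's inequality gives
$$D(Q\|G)\le D(Q_s\|G)+h(Q_s)-h(Q).$$
The affine map that makes $Q$ isotropic turns $\sqrt sZ$ into Gaussian noise with covariance at most $2sI$. Adding further independent noise can only increase entropy, so Lemma 3 gives $h(Q_s)-h(Q)\le C\omega^4d$.

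By Lemma 1(a), the increasing triangular maps from $G$ to $P$ and from $G$ to $Q$ each move points by at most $C\omega\sqrt d$ in root mean square. Apply both maps to the same $\zeta\sim G$. Since $P$ and $Q$ have densities, each image is almost surely a triangular function of the other. The resulting coupling is therefore bicausal. □

## 5. Finite-Sample Guarantees

We now suppose that $P$ and $\Sigma$ are unknown, and that we observe $N$ independent sample paths from $P$.

### 5.1. Polynomially Many Sample Paths Suffice

Theorem 1 reduces the multi-stage problem to a static one, namely that of finding a small Wasserstein ball that contains $P$. The empirical distribution is a poor center in high dimension, so we use a fitted distribution instead. We solve the static problem by combining Lemma 2 with standard tools, and claim no novelty for that step.

**Theorem 4.** *Let $d\ge2$, let $\delta,\alpha\in(0,1)$, and let*
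$$N\ge\alpha^{-1}\,d^{\,(2/\delta)^{C}} .$$
*From $N$ sample paths, one can construct a log-concave distribution $\hat P$ and a 2-Wasserstein ball $\hat{\mathcal A}$ around it, in the norm defined by the covariance of $\hat P$, with the following property. For every $P$ satisfying Assumption 1, with probability at least $1-\alpha$:*

*(a) $P\in\hat{\mathcal A}$, and every problem satisfying Assumption 2 has*
$$J^*\le J_{\hat{\mathcal A}}\le J^*+\delta L\sqrt d\,;$$

*(b) $\mathrm{ND}(P,\hat P)\le\delta\sqrt d$.*

*Proof.* See Section EC.4. □

The construction does not use $F$, $L$, or $R$. On the stated event, a decision rule that solves Problem (1) to within $\gamma$ is feasible $P$-almost surely. Its true cost is at most its robust cost, which is at most $J^*+\delta L\sqrt d+\gamma$. The benchmark $J^*$ is the optimum over all decision rules. In Example 1 with bounded $\pi\sigma$, any fixed accuracy per stage is thus reached with polynomially many paths in $T$.

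### 5.2. The Degree Must Grow with the Accuracy

Consider the trading problem with $d$ scalar stages, decisions $x_t\in[-1,1]$, and cost
$$F(x,\xi)=\sum_{t=1}^d\bigl(|\xi_t|-x_t\xi_t\bigr). \tag{3}$$
The terms $|\xi_t|$ serve only to make the cost nonnegative. If $\Sigma\preceq4I$, Assumption 2 holds with $L=4\sqrt d$.

**Theorem 5.** *Fix an integer $k\ge2$, and let $d$ be even and sufficiently large. For any method that maps $N\le d^{k-1}$ sample paths to a decision rule $\hat x$ for the cost (3), there is a distribution $P$ satisfying Assumption 1, with $\Sigma\preceq4I$, such that*
$$\mathbb E\bigl[J(\hat x,P)\bigr]-J^*\ge\frac{L\sqrt d}{600\,k^3}.$$

*Proof.* See Section EC.5. □

Thus no single polynomial in $d$ suffices for every accuracy. In particular, the guarantee of Theorem 4 cannot be obtained by fitting a model that uses only a fixed polynomial number of paths.

## 6. Conclusion

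For log-concave processes and problems with Lipschitz recourse, ordinary Wasserstein ambiguity sets are adequate over any horizon. Their conservatism, relative to $L\sqrt d$, is bounded by a power of the radius per coordinate. A ball of the required size can be learned from polynomially many sample paths.

Three questions remain open. For general log-concave distributions, we have only located the best exponent in Theorem 1 between $1/6$ and $1/3$. The powers of $1/\delta$ in Theorems 4 and 5 do not match. Finally, we have given no polynomial-time algorithm for constructing $\hat P$ or for solving Problem (1).

# Electronic Companion

## EC.1. Proof of Lemma 1 from Section 3.2

We work one coordinate at a time. Let $e^{-V_i}$ be the density of the first $i$ coordinates under $G$, with $V_0=0$. For $z\in\mathbb R^i$, let $G(\cdot\mid z)$ be the conditional distribution of the next coordinate. Differentiating under the integral gives $\nabla^2V_i\preceq\beta I$ and
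$$\nabla V_i(z)=\int\nabla_zV_{i+1}(z,w)\,G(dw\mid z). \tag{EC.1}$$
We also have $\nabla^2V_i\succeq\tau I$ (Brascamp and Lieb 1976). Following Cordero-Erausquin (2017), we measure transport cost by the Bregman divergence
$$B_i(y,z)=V_i(y)-V_i(z)-\nabla V_i(z)\cdot(y-z)\ \ge\ \frac\tau2|y-z|^2,\qquad B_0=0 .$$

**Lemma EC.1.** *Fix $y,z\in\mathbb R^i$ and a distribution $\nu$ on $\mathbb R$. Let $w\sim G(\cdot\mid z)$ and $v=\phi(w)$, where $\phi$ is the increasing map that carries $G(\cdot\mid z)$ to $\nu$. Then*
$$\mathbb E\,B_{i+1}\bigl((y,v),(z,w)\bigr)\le B_i(y,z)+D\bigl(\nu\,\|\,G(\cdot\mid y)\bigr).$$

*Proof.* We may assume that the relative entropy is finite. Then $\nu$ has a finite second moment and finite entropy, so all terms below are integrable.

The density of $w$ is $e^{-U}$, where $U(w)=V_{i+1}(z,w)-V_i(z)$. By the change-of-variables formula and $\log a\le a-1$,
$$h(\nu)=\mathbb E[U(w)+\log\phi'(w)]\le\mathbb E[U(w)+\phi'(w)-1]\le\mathbb E\bigl[U(w)+U'(w)(v-w)\bigr].$$
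The last step is integration by parts. It is an inequality because the derivative of $\phi$ may have a nonnegative singular part. Next, by definition,
$$B_{i+1}\bigl((y,v),(z,w)\bigr)=V_{i+1}(y,v)-\bigl[U(w)+U'(w)(v-w)\bigr]-V_i(z)-\nabla_zV_{i+1}(z,w)\cdot(y-z).$$
Taking expectations and using (EC.1), we obtain
$$\mathbb EB_{i+1}\le\bigl[\mathbb EV_{i+1}(y,v)-V_i(y)-h(\nu)\bigr]+B_i(y,z).$$
The term in brackets equals $D(\nu\|G(\cdot\mid y))$. □

*Proof of Lemma 1(a).* By definition, $H_{i+1}(\zeta_{1:i},\cdot)$ is the increasing map from $G(\cdot\mid\zeta_{1:i})$ to $Q(\cdot\mid y)$, where $y=H_{1:i}(\zeta)$. Apply Lemma EC.1 conditionally on $\zeta_{1:i}$ and sum over $i$. Since $H(\zeta)\sim Q$, the chain rule for relative entropy gives $\mathbb EB_d(H(\zeta),\zeta)\le D(Q\|G)$. □

*Proof of Lemma 1(b).* By the Vitali–Carathéodory theorem, there is a lower semicontinuous function $g_d\ge g$ with $\mathbb E_Gg_d\le\mathbb E_Gg+\gamma$. Define recursively
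$$g_i(z)=\int g_{i+1}(z,w)\,G(dw\mid z).$$
Each $g_i$ is nonnegative, and it is lower semicontinuous by Fatou's lemma.

We construct $z=S(y)$ greedily. Given $z_{1:i}$ and $y_{1:i+1}$, choose
$$z_{i+1}\in\arg\min_{w\in\mathbb R}\Bigl\{g_{i+1}(z_{1:i},w)+B_{i+1}\bigl(y_{1:i+1},(z_{1:i},w)\bigr)\Bigr\}.$$
The objective is jointly lower semicontinuous and is coercive in $w$. Hence a Borel choice of minimizer exists (Rockafellar and Wets 1998, Theorem 14.37), where we take $z_{i+1}=0$ if the objective is identically infinite. The map $S$ is triangular and does not involve $Q$.

Now let $Y\sim Q$, let $z=S(Y)$, and define
$$\Phi_i=g_i(z_{1:i})+B_i(Y_{1:i},z_{1:i}).$$
Condition on $Y_{1:i}$, and represent $Y_{i+1}$ as $\phi(w)$ as in Lemma EC.1, with $\nu=Q(\cdot\mid Y_{1:i})$. The minimum that defines $\Phi_{i+1}$ is at most the value of the objective at this $w$. Therefore,
$$\mathbb E[\Phi_{i+1}\mid Y_{1:i}]\le\Phi_i+D\bigl(Q(\cdot\mid Y_{1:i})\,\|\,G(\cdot\mid Y_{1:i})\bigr).$$
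Summing over $i$ gives $\mathbb E\Phi_d\le\mathbb E_Gg_d+D(Q\|G)$. Since $\Phi_d\ge g(z)+\frac\tau2|Y-z|^2$, the result follows. □

## EC.2. Proofs of Lemmas 2 and 3 from Section 3.3

### EC.2.1. Proof of Lemma 2

Reweight the distribution of $X$ in proportion to $e^{-t|x|^2/2}$, and use the subscript $t$ for moments of the reweighted distribution. Let $a_t$ and $A_t$ be its mean and covariance, and set $u(t)=d-\mathbb E_t|X|^2$. Then $u(0)=0$ and $u'(t)=\frac12\operatorname{Var}_t|X|^2$.

Under the reweighted distribution, $A_t^{-1/2}(X-a_t)$ is isotropic and log-concave. By (2) with $M=I$,
$$-\frac{d}{dt}\log\det A_t=\frac12\operatorname{Cov}_t\bigl(|A_t^{-1/2}(X-a_t)|^2,\ |X|^2\bigr)\le C\sqrt{d\,u'(t)} .$$
Using $1-\lambda\le-\log\lambda$ and the Cauchy–Schwarz inequality, we obtain
$$u(t)\le d-\operatorname{tr}A_t\le-\log\det A_t\le C\sqrt{d\,t\,u(t)} .$$
Hence $u(t)\le Cdt$. The lemma follows from the identity
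$$\log\mathbb Ee^{-\tau|X|^2/2}=-\frac12\int_0^\tau\bigl(d-u(t)\bigr)\,dt.\qquad\square$$

### EC.2.2. A Gaussian comparison

We first show that $X$ dominates a small Gaussian vector in convex order, up to an exponentially small error.

**Lemma EC.2.** *There is a universal constant $c_0>0$ with the following property. Let $X$ be isotropic and log-concave with compact support, and let $p\ge1$ be an integer. Then there are a random vector $M$ and a standard Gaussian vector $Z'$ such that $\mathbb E\psi(M)\le\mathbb E\psi(X)$ for every convex $\psi:\mathbb R^d\to\mathbb R$, and*
$$\mathbb E\bigl|M-c_0p^{-1/2}Z'\bigr|^2\le2^{-p}d .$$

*Proof.* We use the stochastic localization process of Eldan (2013). This is a martingale $(\mu_t)_{t\ge0}$ of log-concave distributions, driven by a Brownian motion $B$, in which $\mu_0$ is the distribution of $X$. Its mean $a_t$ and covariance $A_t\succ0$ satisfy
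$$da_t=A_t^{1/2}dB_t,\qquad dA_t=A_t^{1/2}\Bigl(\sum_{l=1}^d\Theta_{l}\,dB_{t,l}\Bigr)A_t^{1/2}-A_t\,dt .$$
Here $\Theta_l=\mathbb E_{\mu_t}[Y_l\,YY^\top]$ and $Y=A_t^{-1/2}(X-a_t)$.

For a unit vector $\theta$ and a symmetric matrix $E$, inequality (2) bounds $\operatorname{Cov}_{\mu_t}(\theta\cdot Y,\ Y^\top EY)$ by $C\|E\|_F$. Hence
$$\theta^\top\Bigl(\sum_l\Theta_l^2\Bigr)\theta=\bigl\|\mathbb E_{\mu_t}[(\theta\cdot Y)YY^\top]\bigr\|_F^2\le C .$$
By Itô's formula, the drift of $\operatorname{tr}A_t^{-p}$ is
$$p\operatorname{tr}A_t^{-p}+\sum_l\Bigl[p\operatorname{tr}(A_t^{-p}\Theta_l^2)+\frac p2\sum_{j=1}^{p-1}\operatorname{tr}\bigl(A_t^{-j}\Theta_lA_t^{-(p-j)}\Theta_l\bigr)\Bigr].$$
Diagonalizing $A_t$ and applying Young's inequality shows that each trace in the inner sum is at most $\operatorname{tr}(A_t^{-p}\Theta_l^2)$. The drift is therefore at most $C_1p^2\operatorname{tr}A_t^{-p}$ for a universal $C_1\ge1$. By stopping and Fatou's lemma,
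$$\mathbb E\operatorname{tr}A_t^{-p}\le d\,e^{C_1p^2t}.$$
Set $t_0=1/(2C_1p)$. For $t\le t_0$, the expected number of eigenvalues of $A_t$ below $1/4$ is at most $4^{-p}e^{p/2}d\le2^{-p}d$.

Let $K_t=\min\{I,\frac12A_t^{-1/2}\}$, where the minimum is applied to the eigenvalues. With an independent Brownian motion $B''$, define a Brownian motion $B'$ by
$$dB'_t=K_t\,dB_t+(I-K_t^2)^{1/2}dB''_t .$$
The covariation of $a$ and $B'$ has rate $\Gamma_t=\min\{A_t^{1/2},\frac12I\}$. Thus the martingale $a_t-\int_0^t\Gamma\,dB'$ has zero covariation with $B'$. By the martingale representation theorem, its conditional expectation given $B'$ is zero.

Define $M=\mathbb E[a_{t_0}\mid B']$. By Jensen's inequality and the martingale property of $\mu_t$,
$$\mathbb E\psi(M)\le\mathbb E\psi(a_{t_0})\le\mathbb E\psi(X)$$
for every convex $\psi$. Moreover,
$$\mathbb E\bigl|M-\tfrac12B'_{t_0}\bigr|^2\le\int_0^{t_0}\mathbb E\bigl\|\Gamma_t-\tfrac12I\bigr\|_F^2\,dt\le2^{-p}d ,$$
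because only eigenvalues of $A_t$ below $1/4$ contribute to the integrand. Take $Z'=B'_{t_0}/\sqrt{t_0}$. □

### EC.2.3. Proof of Lemma 3

We may assume that $X$ has compact support. Indeed, if we condition $X$ on a large ball and make it isotropic, both entropies in the lemma converge as the ball grows.

Write $h_s=h(X+\sqrt sZ)$. Fix $s\le1$, and let $Y=X+\sqrt sZ$ have density $e^{-V}$. Then
$$0\preceq\nabla^2V\preceq I/s,\qquad \mathbb E|\nabla V(Y)|^2\le d/s,\qquad \mathbb EV(Y)=h_s .$$
Take $(M,Z')$ from Lemma EC.2, independent of $Y$, with $p=\lceil3\log_2(2/s)\rceil$. Since $V$ is convex,
$$\mathbb EV(M)\le\mathbb EV(X)\le\mathbb EV(Y)=h_s .$$

Let $b=c_0p^{-1/2}$, and define $\theta\in(0,1)$ by $\theta b=(1-\theta)\sqrt s$. Consider
$$Y'=(1-\theta)Y+\theta bZ'=(1-\theta)(Y+\sqrt sZ').$$
Since $1/(1-\theta)=1+\sqrt s/b$, we have $h(Y')\ge h_{2s}-d\sqrt s/b$. On the other hand, the nonnegativity of relative entropy and the convexity of $V$ give
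$$h(Y')\le\mathbb EV(Y')\le\mathbb EV\bigl((1-\theta)Y+\theta M\bigr)+\theta\,\mathbb E\bigl[\nabla V(Y')\cdot(bZ'-M)\bigr].$$
The first term on the right is at most $h_s$. Because $\nabla V$ is $1/s$-Lipschitz,
$$\bigl(\mathbb E|\nabla V(Y')|^2\bigr)^{1/2}\le\sqrt{d/s}+\frac{(\mathbb E|Y'-Y|^2)^{1/2}}{s}\le\frac{5\sqrt d}s .$$
The second term is thus at most $5d\,2^{-p/2}/s\le5d\sqrt s$. Combining these bounds,
$$h_{2s}-h_s\le Cd\sqrt{s\log(e/s)}\qquad\text{for all } s\le1 .$$

Given $s\le2$, we sum this inequality over $s/2,s/4,\dots$. It remains to note that $h_r\to h(X)$ as $r\to0$. This holds because $h_r\ge h(X)$, and because entropy is upper semicontinuous under weak convergence with converging second moments. □

## EC.3. Proof of Theorem 2 from Section 3.1

**The instance.** Let $w\in(0,1]$, $n=\lceil1/w\rceil$, and $d=2n$. The process reveals $u_1,y_1,\dots,u_n,y_n$ in this order. The pairs $(u_j,y_j)$ are independent, with density proportional to $e^{-(u^2+y^2)/2}$ on
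$$\{(u,y)\in[0,1]^2:\ u\ge wy\}.$$
This density lies between $1/e$ and $2e$ on its support, so $cI\preceq\Sigma\preceq I$. Hence $P$ is $c$-strongly log-concave, and $|v|\le\|v\|\le C|v|$ for all $v$.

A decision $x_j\ge0$ is made after $u_j$ and before $y_j$, subject to $\sum_jx_j\le1$. The cost is
$$1+\sum_{j=1}^nx_j\bigl(\max\{y_j,0\}-\tfrac1{10}\bigr).$$
Assumption 2 holds with $L=1$.

**The optimal cost.** The event $u_j\le w/20$ has probability at least $cw$, and it forces $y_j\le1/20$. With probability at least $c$, this event occurs for some $j$. Setting $x_j=1$ at its first occurrence shows that $J^*\le1-c_1$ for a universal $c_1>0$.

**The robust cost.** Call $j$ a *hit* if $u_j\le w$. The expected number of hits is at most $new\le2e$. Let $m=\lceil2/c_1\rceil$, and let $Q$ be the distribution obtained by replacing $u_j$ with $0$ at the first $m$ hits. Then $W_\infty(Q,P)\le Cw\sqrt m\le C'w$.

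Consider the conditional mean of $y_j$ under $Q$ at the time $x_j$ is chosen. If $j$ is not a hit, it is at least $1/(2e)$. If $j$ is one of the first $m$ hits, the original pair is known only to lie in the triangle $\{wy\le u\le w,\ y\ge0\}$. The uniform distribution on this triangle gives $y$ a mean of $1/3$, so the conditional mean is at least $1/(3e)$. Both values exceed $1/10$.

A decision rule can therefore gain in expectation only at later hits. By Markov's inequality, such hits occur with probability at most $2e/m$, and they yield a total gain of at most $1/10$. Thus every decision rule has $J(x,Q)\ge1-1/m\ge J^*+c_1/2$.

Finally, take $w=c_2\epsilon^{2/3}$ with a small universal $c_2$. Since $2/w\le d\le4/w$, we have $C'w\le\epsilon\sqrt d$ and $\epsilon^{1/3}\sqrt d\le C$. Hence $Q\in\mathcal A$ and $J_{\mathcal A}-J^*\ge c_1/2\ge c\,\epsilon^{1/3}L\sqrt d$. □

## EC.4. Proof of Theorem 4 from Section 5.1

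In this section, Wasserstein distances use the Euclidean norm until the final step. We combine the contraction theorem of Caffarelli (2000), Hermite approximation as in Bizeul and Klartag (2025), and minimum-distance selection as in Yatracos (1985).

**Lemma EC.3.** *Let $\eta\in(0,1/2]$ and $k=\lceil\eta^{-4}\rceil$. There is a finite family $\mathcal M$ of isotropic log-concave distributions with*
$$\log|\mathcal M|\le(d+1)^{k+1}\log(3/\eta),$$
*such that every isotropic log-concave distribution is within $W_2$-distance $C\eta\sqrt d$ of a member of $\mathcal M$.*

*Proof.* Let $\mu$ be isotropic and log-concave, and let $\mu'$ be proportional to $e^{-\eta^2|x|^2/2}\mu$. Lemma 2 gives $D(\mu\|\mu')\le C\eta^4d$. By Talagrand's inequality for strongly log-concave distributions,
$$W_2(\mu,\mu')^2\le2\eta^{-2}D(\mu\|\mu')\le C\eta^2d .$$
By Caffarelli's theorem, $\mu'$ is the distribution of $\Psi(Z)$ for an $\eta^{-1}$-Lipschitz map $\Psi$. Also, $\mathbb E|\Psi(Z)|^2\le d$.

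Let $\Psi_k$ be the Hermite projection of $\Psi$ onto polynomials of degree at most $k$. Then
$$\mathbb E|\Psi(Z)-\Psi_k(Z)|^2\le\frac{\mathbb E\|\nabla\Psi(Z)\|_F^2}{k}\le\eta^2d .$$
The map $\Psi_k$ lies in a ball of radius $\sqrt d$ in a Hilbert space of dimension at most $(d+1)^{k+1}$. This ball can be covered by $(3/\eta)^{(d+1)^{k+1}}$ balls of radius $\eta\sqrt d$. For each small ball that contains the map $\Psi_k$ of some $\mu$, place one such $\mu$ in $\mathcal M$. The claim follows from the triangle inequality. □

*Proof of Theorem 4.* Fix $\eta\in(0,1/2]$, and suppose that
$$N\ge C\eta^{-2}\bigl(d^2/\alpha+\log|\mathcal M|\bigr). \tag{EC.2}$$
We use a standard consequence of Borell's lemma. If $X$ is log-concave with $\mathbb E|X|^2\le2d$, then $|X|/\sqrt d$ is subexponential with a universal constant, and in particular $\mathbb E|X|^4\le Cd^2$.

*Step 1: Standardization.* Let $\hat m$ and $\hat\Sigma$ be the sample mean and covariance of the first half of the data. Let $P'$ be the distribution of $\hat\Sigma^{-1/2}(\xi-\hat m)$ for a new path $\xi\sim P$. In coordinates where $P$ is isotropic, the sample mean and second-moment matrix have mean squared error at most $Cd^2/N$.

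By Markov's inequality, the following holds with probability at least $1-\alpha/2$. The mean of $P'$ has norm at most $\eta$, and its covariance is within $\eta$ of $I$ in operator norm. On this event, $P'$ is within $W_2$-distance $2\eta\sqrt d$ of an isotropic log-concave distribution. It is therefore within $C\eta\sqrt d$ of some $\mu^*\in\mathcal M$.

*Step 2: Selection.* For each pair of distributions in $\mathcal M$, fix a 1-Lipschitz function that vanishes at the origin and attains their $W_1$-distance. Let $\mathcal F$ be the set of these functions. Let $\nu$ be the empirical distribution of the standardized second half of the data, and choose
$$\hat\mu\in\arg\min_{\mu\in\mathcal M}\ \max_{f\in\mathcal F}\ |\mathbb E_\mu f-\mathbb E_\nu f| .$$
By Bernstein's inequality and a union bound, the probability that $\max_{f\in\mathcal F}|\mathbb E_\nu f-\mathbb E_{P'}f|$ exceeds $\eta\sqrt d$ is at most $2|\mathcal M|^2e^{-cN\eta^2}\le\alpha/2$. Outside this event,
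$$W_1(\hat\mu,\mu^*)\le2\max_{f\in\mathcal F}|\mathbb E_{\mu^*}f-\mathbb E_\nu f|\le C\eta\sqrt d ,$$
and so $W_1(\hat\mu,P')\le C\eta\sqrt d$. Let $U$ be the displacement in an optimal $W_1$-coupling. Hölder's inequality gives $\mathbb E|U|^2\le(\mathbb E|U|)^{2/3}(\mathbb E|U|^4)^{1/3}$, and hence
$$W_2(\hat\mu,P')\le r:=C_2\,\eta^{1/3}\sqrt d$$
for a universal constant $C_2$.

*Step 3: The ambiguity set.* Let $\hat P$ be the image of $\hat\mu$ under $v\mapsto\hat m+\hat\Sigma^{1/2}v$. Let $\hat{\mathcal A}$ be the 2-Wasserstein ball of radius $r$ around $\hat P$ in the norm $|\hat\Sigma^{-1/2}v|$.

On the two events above, $P\in\hat{\mathcal A}$ and $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$. Every member of $\hat{\mathcal A}$ is then within 2-Wasserstein distance $3r$ of $P$ in the norm $\|\cdot\|$. Thus Theorems 1 and 3 apply with $\epsilon=3C_2\eta^{1/3}$. Taking $\eta$ to be a sufficiently large universal power of $\delta/2$ gives $\epsilon\le1$ and $C\omega(\epsilon)\le\delta$. For this $\eta$, the assumed bound on $N$ implies (EC.2). □

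## EC.5. Proof of Theorem 5 from Section 5.2

**The instances.** Let $d=2n$ and $\beta=1/(36k^3)$. Let $\mathsf W$ be a $(k+1)$-linear form on $\mathbb R^n$ with independent standard Gaussian coefficients. Define $g:\mathbb R^n\to\mathbb R^n$ by
$$g_t(u)=n^{-k/2}\,\mathsf W(e_t,u,\dots,u).$$
Let $\tilde P_{\mathsf W}$ be the distribution of $\xi=(u,y)$, where $y=\beta g(u)+z$ and $u,z$ are independent standard Gaussian vectors. Let $P_{\mathsf W}$ be this distribution conditioned on the convex set
$$\mathcal K=\bigl\{(u,y):\ |u|\le(1+1/k)\sqrt n,\ \ |y|\le2\sqrt n\bigr\}.$$

Call $\mathsf W$ *good* if its maximum over unit vectors is at most $(k+2)\sqrt n$. By the Sudakov–Fernique inequality, the expected maximum is at most $(k+1)\sqrt n$. By Gaussian concentration, $\mathsf W$ is good with probability at least $1-e^{-n/2}$.

**Log-concavity.** If $\mathsf W$ is good and $|u|\le(1+1/k)\sqrt n$, then for all $v\in\mathbb R^n$,
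$$|g(u)|\le6k\sqrt n,\qquad|\nabla g(u)v|\le6k^2|v|,\qquad|\nabla^2g(u)[v,v]|\le\frac{6k^3|v|^2}{\sqrt n}.$$
Up to a constant, the negative log-density of $P_{\mathsf W}$ on $\mathcal K$ is $\frac12|u|^2+\frac12|y-\beta g(u)|^2$. Its second derivative in the direction $(v,v')$ is
$$|v|^2+|v'-\beta\nabla g(u)v|^2-\beta\,\bigl(y-\beta g(u)\bigr)\cdot\nabla^2g(u)[v,v].$$
Since $|y-\beta g(u)|\le3\sqrt n$, the last term has absolute value at most $|v|^2/2$. Since $\beta|\nabla g(u)v|\le|v|/2$, the middle term is at least $|v'|^2/2-|v|^2/4$. The second derivative is therefore at least $(|v|^2+|v'|^2)/4$. Hence $P_{\mathsf W}$ is log-concave, and $\Sigma\preceq4I$ by the Brascamp–Lieb inequality. Gaussian concentration also gives $\tilde P_{\mathsf W}(\mathcal K^c)\le2e^{-n/(2k^2)}$.

**The unconditioned experiment.** We may assume that the method's decisions always lie in $[-1,1]$. Call $\sum_tx_t\xi_t$ the *gain*. Suppose first that $\mathsf W$ is Gaussian, and that the sample paths $(u^j,y^j)$ and the new path $(u,y)$ are drawn from $\tilde P_{\mathsf W}$.

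A rule that knows $\mathsf W$ can play $0$ in the first $n$ stages and $\operatorname{sign}g_t(u)$ against $y_t$. Its expected gain is
$$\beta n\sqrt{2/\pi}\ \mathbb E\bigl(|u|^2/n\bigr)^{k/2}\ge\beta n\sqrt{2/\pi}.$$

A data-driven rule has zero expected gain in the first $n$ stages. Against $y_t$, its expected gain is at most $\beta\,\mathbb E|m_t|$, where $m_t$ is the conditional mean of $g_t(u)$ given the data, $u$, and $y_{1:t-1}$. The functions $g_1,\dots,g_n$ are independent Gaussian processes with covariance $(u\cdot u'/n)^k$. Given $u,u^1,\dots,u^N$, only $y_t^1,\dots,y_t^N$ therefore carry information about $g_t(u)$.

Let $K_{ij}=(u^i\cdot u^j/n)^k$ and $q_j=(u\cdot u^j/n)^k$. Gaussian conditioning gives
$$\mathbb E\,m_t^2=\beta^2\,\mathbb E\bigl[q^\top(I+\beta^2K)^{-1}q\bigr]\le\mathbb E|q|^2=O_k(Nn^{-k})=O_k(1/n).$$
The expected gain of the data-driven rule is thus $O_k(\sqrt n)$.

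**Conditioning.** Now condition $\mathsf W$ on being good, and draw all paths from $P_{\mathsf W}$. This changes the joint distribution of $\mathsf W$, the data, and the new path by at most $2(N+2)e^{-n/(2k^2)}$ in total variation. Gains are bounded by $\sqrt d\,|\xi|$, whose second moment is polynomial in $n$ in both experiments. By the Cauchy–Schwarz inequality, both expected gains change by $o(1)$.

For large $n$, the excess cost of the data-driven rule, averaged over good $\mathsf W$, is therefore at least
$$\frac{\beta n}{2}=\frac d{144k^3}=\frac{L\sqrt d}{576k^3}.$$
Some good $\mathsf W$ attains at least this average, and we take $P=P_{\mathsf W}$. □
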